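# Block Coordinate Descent in Arbitrary Order under Metric Subregularity: Polynomial Rates and the Failure of Linear Convergence for the Group LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the group LASSO, bounded metric subregularity holds automatically, so the block coordinate proximal gradient method converges linearly in cyclic and in uniformly random order. We ask what remains true in an arbitrary order, when progress is measured in rounds during which every block is updated. For every level bounded, subregular convex problem with $N$ blocks, we prove that the optimality gap after $j$ rounds is $O(j^{-1/(2^{N-1}-1)})$, and that it decays linearly if the solution is unique. We then show that an exponentially small exponent is unavoidable. For every $d\ge 0$ there is a least squares group LASSO with $10d+30$ groups on which the method, started from zero in a suitable order, has gap at least $cj^{-2^{1-d}}$. The rounds have polynomial length, and the iterates do not converge. The worst-case exponent for the group LASSO is therefore $2^{-\Theta(N)}$.

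**Keywords** Metric subregularity · Block coordinate descent · Arbitrary order · Group LASSO · Dykstra's algorithm

**Mathematics Subject Classification** 90C25 · 49J53 · 65K05

## 1 Introduction

Many regularized estimation problems take the block structured form

$$\min_x\ F(x):=f(x_1,\dots,x_N)+\sum_{i=1}^N g_i(x_i),\qquad N\ge2. \tag{1}$$

A leading nonpolyhedral example is the group LASSO

$$\min_x\ \frac12\|Ax-b\|^2+\sum_{i=1}^N\|x_i\|,\qquad A=(A_1,\dots,A_N). \tag{2}$$

We work under the following assumption.

**Assumption 1**

- (i) *$f$ is convex with an $L$-Lipschitz gradient, and $\nabla_if$ is $L_i$-Lipschitz in $x_i$, where $L_i>0$.*
- (ii) *Each $g_i$ is proper, lower semicontinuous and convex.*
- (iii) *$F$ is level bounded. Its solution set is $\mathcal X$ and its optimal value is $F^*$.*

The block coordinate proximal gradient method with order $\{i_k\}$ is the following scheme, in which $\bar c$ is a fixed constant.

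> **Algorithm 1** Choose $x^0\in\operatorname{dom}F$. For $k=0,1,\dots$, put $i=i_k$, choose $c^k\in[L_i,\bar c]$, keep the other blocks fixed, and set
> $$x_i^{k+1}=\arg\min_{x_i}\Big\{\langle\nabla_if(x^k),x_i\rangle+\frac{c^k}{2}\|x_i-x_i^k\|^2+g_i(x_i)\Big\}.$$

The cyclic order gives the proximal alternating linearized minimization (PALM) algorithm [3], and uniform sampling gives the randomized method R-BCPGM. Ye, Yuan, Zeng and Zhang [18] showed that both converge linearly, the latter in expectation, when $\partial F$ is bounded metrically subregular. They also verified this property for every problem (2), extending an error bound of Tseng [14]. Further results for random orders appear in [8, 11, 17].

Subregularity is a property of the problem alone, so it is natural to ask whether the order matters. Suppose only that every block is updated infinitely often. Then there are $0=k_0<k_1<\cdots$ such that every block occurs among the $i_k$ with $k_j\le k<k_{j+1}$. We call these intervals *rounds* and write

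$$m_j:=k_{j+1}-k_j,\qquad \Delta_j:=F(x^{k_j})-F^*.$$

No update increases $F$, so a long round might be expected to do as well as a short one. *Does $\Delta_j$ decay linearly for the group LASSO in every order? If not, how fast does it decay?*

Existing rate estimates for deterministic orders, such as those in [16], use a bound on $m_j$. For unbounded rounds, convergence without a rate is known for dual relaxation methods under quasi-cyclic [15] and free-steering [6] rules. Hundal and Deutsch [5] proved that Dykstra's algorithm converges in every order. By the correspondence in [13], this gives convergence of $Ax^k$ for exact block minimization of (2).

Without a regularizer, exact block minimization projects the residual onto subspaces. In finite dimensions such products converge in every order [10], even with finite length [4], although they can diverge in infinite dimensions [7, 9]. Bolte and Pauwels [2] constructed a smooth convex function on which exact cyclic minimization does not converge, by interpolating specially designed level sets. We know of no comparable example for (2), and of no earlier rate for (1) that is independent of the round lengths.

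Our contributions are as follows.

- Under bounded metric subregularity, every order satisfies $\Delta_j=O(j^{-1/(2^{N-1}-1)})$. The decay is linear if the solution is unique, and the iterates converge if $m_j$ grows at most slightly faster than linearly (Theorem 1).
- For the group LASSO, the answer to the first question is negative, and no polynomial rate holds for all $N$. The best exponent with $N$ groups is $2^{-\Theta(N)}$. The iterates can fail to converge even when $m_j=O(j^{11})$ (Theorem 2 and Corollary 1).

**Table 1** Worst-case behavior for the group LASSO

| Order | Optimality gap | Iterates |
|---|---|---|
| Cyclic or uniformly random | linear [18] | converge (almost surely, if random) |
| Arbitrary, unique solution | linear in rounds (Theorem 1) | converge |
| Arbitrary | $j^{-2^{-\Theta(N)}}$ (Corollary 1) | may fail to converge |

## 2 Preliminaries

All norms are Euclidean unless indicated otherwise. We write $V:=\{x\mid F(x)\le F(x^0)\}$, which is compact. The letters $c,C$ denote positive constants that may change from line to line.

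### 2.1 Variational Analysis Background

**Definition 1** [18] The map $\partial F$ is *bounded metrically subregular* at $(\bar x,0)$, where $\bar x\in\mathcal X$, if for each compact set containing $\bar x$ there is $\kappa$ such that $\operatorname{dist}(x,\mathcal X)\le\kappa\operatorname{dist}(0,\partial F(x))$ on that set.

**Proposition 1** [18, Proposition 3 and Theorem 4] *If $\partial F$ is bounded metrically subregular, there is $\kappa>0$ such that, for all $x\in V$,*

$$F(x)-F^*\le\kappa\operatorname{dist}(0,\partial F(x))^2,\qquad \operatorname{dist}(x,\mathcal X)^2\le\kappa\,(F(x)-F^*). \tag{3}$$

*For problem (2), $\partial F$ is always bounded metrically subregular.*

### 2.2 Basic Descent Estimates

The descent lemma and the optimality condition for the update give a constant $C_0$ with

$$\|x^{k+1}-x^k\|^2\le C_0\big(F(x^k)-F(x^{k+1})\big), \tag{4}$$

$$\operatorname{dist}\big(-\nabla_{i_k}f(x^{k+1}),\,\partial g_{i_k}(x_{i_k}^{k+1})\big)\le C_0\|x^{k+1}-x^k\|. \tag{5}$$

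These are the only properties of the block update that we use.

**Lemma 1** *Let $0\le a_{j+1}\le a_j\le\bar a$ and $a_j-a_{j+1}\ge c\,a_{j+1}^{1+p}$, where $c,p>0$. Then $a_j\le Cj^{-1/p}$ for $j\ge1$, with $C$ depending only on $c,p,\bar a$.*

*Proof* Suppose $a_{j+1}>0$. If $a_{j+1}\le a_j/2$, then $a_{j+1}^{-p}-a_j^{-p}\ge(2^p-1)\bar a^{-p}$. Otherwise this difference is at least $pa_j^{-1-p}(a_j-a_{j+1})\ge pc\,2^{-1-p}$. Sum over $j$. □

**Lemma 2** *Start from any point of $V$, freeze any set of blocks, and update the others cyclically. For $\alpha\in(0,1]$, after at most $C/\alpha$ iterations $F$ is within $\alpha$ of its minimum over the unfrozen blocks. The constant $C$ is independent of the starting point and of the frozen set.*

*Proof* Let $a_j$ be the restricted gap after $j$ passes. By (4), (5) and Lipschitz continuity, after pass $j+1$ the restricted function has a subgradient of norm at most $C(a_j-a_{j+1})^{1/2}$. Its minimizers lie in $V$, so convexity gives $a_{j+1}^2\le C(a_j-a_{j+1})$. Apply Lemma 1. □

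## 3 Convergence Rates in Arbitrary Order

Put $\theta:=2^{1-N}$. The next lemma bounds the optimality residual without reference to the length of a round. Its induction on the number of blocks follows a classical pattern for products of projections [1, 10].

**Lemma 3** *Let $\delta_j:=(\Delta_j-\Delta_{j+1})^{1/2}$, and let $\rho_j$ be the larger of $\delta_j$ and the diameter of $\{x^k\mid k_j\le k\le k_{j+1}\}$. Then, with $C$ independent of the order,*

$$\operatorname{dist}\big(0,\partial F(x^{k_{j+1}})\big)\le C\,\delta_j^{\theta}\rho_j^{1-\theta}.$$

*Proof* We drop the index $j$ from $\delta_j$ and $\rho_j$. Let $G_n$ be the maximum of $\|\nabla f(x^k)-\nabla f(x^l)\|$ over subintervals $[k,l]$ of the round in which at most $n$ distinct blocks are updated. Thus $G_0=0$.

Take such a subinterval, with set of updated blocks $S$. After the last update of a block $i\in S$, at most $n-1$ blocks are updated before time $l$. By (4) and (5), there are

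$$\xi_i\in\nabla_if(x^l)+\partial g_i(x_i^l),\qquad \|\xi_i\|\le G_{n-1}+C\delta\qquad(i\in S). \tag{6}$$

Since $f$ is convex and $L$-smooth and each $g_i$ is convex,

$$\delta^2\ge F(x^k)-F(x^l)\ge\frac1{2L}\|\nabla f(x^k)-\nabla f(x^l)\|^2+\sum_{i\in S}\langle\xi_i,x_i^k-x_i^l\rangle .$$

Hence $G_n^2\le C\rho\,(G_{n-1}+\delta)$. Because $\delta\le\rho$, induction gives $G_n\le C\delta^{2^{-n}}\rho^{1-2^{-n}}$. Finally, apply (6) to the whole round, with $n=N$. □

**Theorem 1** (Rates under bounded metric subregularity) *Let $\partial F$ be bounded metrically subregular. For every order and every division into rounds, the following hold, with constants independent of both.*

- (i) *$\Delta_j\le Cj^{-1/(2^{N-1}-1)}$ for $j\ge1$.*
- (ii) *If $\mathcal X$ is a singleton, then $\Delta_{j+1}\le(1-c)\Delta_j$.*
- (iii) *$\Delta_j\le\Delta_0\exp\big(-c\sum_{l<j}m_l^{\theta-1}\big)$. In particular, if $m_j=O(j^p)$ with $0\le p<1/(1-\theta)$, then $\{x^k\}$ has finite length and converges to a solution.*

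*Proof* Lemma 3 and (3) give

$$\Delta_{j+1}\le C(\Delta_j-\Delta_{j+1})^{\theta}\rho_j^{2(1-\theta)}. \tag{7}$$

Since $\rho_j$ is bounded, (i) follows from Lemma 1.

If $\mathcal X$ is a singleton, (3) gives $\rho_j^2\le C\Delta_j$. The ratio $q=\Delta_{j+1}/\Delta_j$ then satisfies $q\le C(1-q)^\theta$, which proves (ii).

By (4), the path traced in round $j$ has length at most $C\sqrt{m_j}\,\delta_j$. So (7) yields $\Delta_{j+1}\le Cm_j^{1-\theta}(\Delta_j-\Delta_{j+1})$, which gives the estimate in (iii). Under the growth condition, $\sum_j\sqrt{m_j\Delta_j}<\infty$. □

**Remark 1** Without subregularity, one still has $F(x)-F^*\le C\operatorname{dist}(0,\partial F(x))$ on $V$. Lemma 3 then gives $\Delta_j=O(j^{-1/(2^N-1)})$ under Assumption 1 alone.

## 4 A Family of Structured Convex Models

By Lemma 2, an order can minimize $F$ over any set of blocks, to any accuracy. We shall design group LASSO problems in which such partial minimizations move the gradient of $f$ a long way while decreasing $F$ very little. Each block can then be updated at a moment when it is almost optimal.

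### 4.1 Encoding Polynomials in the Group LASSO

Call $Y=(Y_1,\dots,Y_M):\mathbb R^n\to\mathbb R^M$, with $M>n$, a *monomial chain* if $Y_a(u)=u_a$ for $a\le n$, and $Y_a=Y_{a'}Y_{a''}$ for some $a',a''<a$ when $a>n$.

For $a>n$ and $\zeta=(\zeta_0,\dots,\zeta_M)$, put $Q_a(\zeta):=\zeta_0\zeta_a-\zeta_{a'}\zeta_{a''}$. Since $|Q_a(\zeta)|\le\|\zeta\|^2$, there are symmetric positive definite matrices $A_{a,\pm}$ with

$$\|A_{a,\pm}\zeta\|^2=\|\zeta\|^2\pm\tfrac12Q_a(\zeta).$$

For $y\in\mathbb R^M$, define

$$\Phi(\xi,y):=\frac12\Big\|(2,-2y)-\sum_{a>n,\pm}A_{a,\pm}\xi_{a,\pm}\Big\|^2+\sum_{a>n,\pm}\|\xi_{a,\pm}\|,$$

$$H(y):=\min_\xi\Phi(\xi,y)-\frac32,\qquad \zeta(u):=\frac{(1,Y(u))}{\sqrt{1+\|Y(u)\|^2}}.$$

**Lemma 4** *There are balls $U\subset\mathbb R^n$ and $W\subset\mathbb R^M$ about the origin with the following properties. For $y\in W$, the system*

$$\lambda_au_a+\partial_{u_a}\langle y,Y(u)\rangle=0\qquad(a\le n) \tag{8}$$

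*has a unique solution $u(y)\in U$, which is smooth in $y$. Here $\lambda_a=(1-\langle y,Y(u)\rangle)\mu_a(u)$, where $\mu_a$ is smooth and $\mu_a(0)=1$. The optimal residual in $\Phi(\cdot,y)$ is $\zeta(u(y))$. The function $H$ is convex and nonnegative, $H(0)=0$, and for $y,y'\in W$,*

$$\nabla H(y)=-2\zeta_0(u(y))\,Y(u(y)), \tag{9}$$

$$H(y')-H(y)-\langle\nabla H(y),y'-y\rangle\ge\tfrac14\|u(y')-u(y)\|^2, \tag{10}$$

$$\tfrac14\|u(y)\|^2\le H(y)\le C\|u(y)\|^2. \tag{11}$$

*Proof* Put $\beta=(2,-2y)$ and $\Lambda(u,y)=\langle\beta,\zeta(u)\rangle-2$. At $u=0$, the function $\Lambda(\cdot,0)$ has gradient zero and Hessian $-2I$. The implicit function theorem gives a locally unique, smooth critical point $u(y)$. The critical point equation is (8) with

$$\mu_a(u)=\frac{\partial_{u_a}\|Y(u)\|^2}{2u_a(1+\|Y(u)\|^2)}.$$

This function is smooth and equals $1$ at the origin, because $\|Y(u)\|^2$ is a polynomial in $u_1^2,\dots,u_n^2$ whose lowest order part is $\|u\|^2$.

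Near $e_0=(1,0,\dots,0)$, the map $\zeta(\cdot)$ parametrizes the manifold $\{\|\zeta\|=1,\ Q_a(\zeta)=0\ \forall a>n\}$. Its constraint gradients are linearly independent. Hence, at $\zeta=\zeta(u(y))$,

$$\beta=\alpha\zeta+\sum_{a>n}\nu_a\nabla Q_a(\zeta),$$

with $(\alpha,\nu)\to(2,0)$ as $y\to0$. Also $\alpha=\langle\beta,\zeta\rangle$. For small $y$, the coefficients in

$$\xi_{a,\pm}:=\Big(\frac{\alpha-1}{2(M-n)}\pm2\nu_a\Big)A_{a,\pm}\zeta$$

are positive. Since $A_{a,\pm}^2\zeta=\zeta\pm\frac14\nabla Q_a(\zeta)$, the residual of $\xi$ is $\zeta$. Moreover $A_{a,\pm}\zeta=\xi_{a,\pm}/\|\xi_{a,\pm}\|$. Thus $\xi$ is optimal, with value $\alpha-\frac12$, and $H(y)=\Lambda(u(y),y)$.

As a function of $\beta$, the optimal value is the Moreau envelope of a norm. It is therefore convex and $1$-smooth, and its gradient is the optimal residual. This proves (9) and bounds the left side of (10) below by $\frac12\|\zeta(u(y'))-\zeta(u(y))\|^2$. As $D\zeta(0)$ is an isometry, (10) follows after shrinking the balls.

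Since $H(0)=0$ and $\nabla H(0)=0$, we obtain $H\ge0$ and the lower bound in (11). For the upper bound, expand $\Lambda(0,y)=0$ about the critical point $u(y)$. □

### 4.2 The Instances

Fix $d\ge0$ and a small $\epsilon>0$. Take the variables

$$u=(s,w_0,\dots,w_d,v_1,v_2,z_+,z_-),\qquad s_l:=s^{2^l}.$$

Repeated squaring creates separated scales, as in Sturm's examples [12]. Our chain consists of the variables and the $2d+7$ products

$$s_1,\dots,s_{d+1},\qquad s_0w_0,\dots,s_dw_d,\qquad s_dv_1,\quad w_dv_2,\quad s_{d+1}v_2,\quad s_{d+1}z_\pm .$$

We introduce a vector $t$ of $3d+8$ real *controls*, and attach a polynomial $P_i$ to each control $i$ as in Table 2. A control and its value share a symbol. For $l\le d$, we call $p_l,q_l,r_l$ the controls of *level* $l$. There is no control $q_0$, and we put $q_0=0$ in formulas.

**Table 2** Controls and their polynomials

| Control | Polynomial |
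|---|---|
| $p_l$, $0\le l\le d$ | $w_l$ |
| $q_l$, $1\le l\le d$ | $w_l-s_{l-1}w_{l-1}$ |
| $r_l$, $0\le l\le d$ | $w_l-\epsilon s_l$ |
| $B_0:=(\pi_1,\pi_2)$ | $(v_1,\ v_2)$ |
| $B_1:=(q_{d+1},r_{d+1})$ | $(v_1-s_dw_d,\ v_2-\epsilon s_{d+1})$ |
| $\tau_\sigma$, $\sigma=\pm1$ | $\sigma(w_dv_2-\epsilon s_dv_1)+s_{d+1}(v_2+z_\sigma)$ |

The construction rests on the following identity. If $(R_1,R_2)$ are the polynomials of *either* pair $B_0$ or $B_1$, then

$$P_{\tau_\sigma}=\sigma(w_dR_2-\epsilon s_dR_1)+s_{d+1}(v_2+z_\sigma). \tag{12}$$

Define the linear map $y(t)$ by $\langle y(t),Y(u)\rangle=\epsilon\sum_it_iP_i(u)$. The chain does not depend on $\epsilon$. So for small $\epsilon$, the map $y(\cdot)$ sends the box $\mathcal B:=\{\|t\|_\infty\le10\}$ into $W$. For $t\in\mathcal B$, the symbols $u,s,w_l,\dots$ will refer to $u(y(t))$.

Let $t^0$ have $r_0=-p_0=\varrho\in(0,1]$ and all other entries zero. Give each control two singleton groups $x_i^+,x_i^-$, put $t(x):=t^0+x^+-x^-$, and define

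$$F(\xi,x^+,x^-):=\Phi\big(\xi,y(t(x))\big)+\sum_i\Big[\tfrac12(x_i^++x_i^--12)^2+|x_i^+|+|x_i^-|\Big]. \tag{13}$$

This is a problem of the form (2), with $2(2d+7)+2(3d+8)=10d+30$ groups. Every block $A_i$ has full column rank.

Each bracket in (13) has minimum $23/2$, and attains it for any prescribed difference $x_i^+-x_i^-\in[-11,11]$. Thus the convex function

$$\Psi(t):=\min\{F(x)-F^*\mid t(x)=t\}$$

equals $H(y(t))$ on $\mathcal B$. In the interior of $\mathcal B$, (9) gives

$$\partial_{t_i}\Psi(t)=-2\epsilon\,\zeta_0(u)P_i(u). \tag{14}$$

Minimizing $F$ over $\xi$ and the singleton groups of a set $S$ of controls amounts to minimizing $\Psi$ over $t_S$. If $x$ is $\alpha$-optimal for the first problem, then $t(x)$ is $\alpha$-optimal for the second.

### 4.3 A Single Move

From now on, constants in $O(\cdot)$ depend only on $d$, while those in $O_\epsilon(\cdot)$ may also depend on $\epsilon$. We first choose $\epsilon$ small, then a threshold $s^*>0$, and finally $\varrho$. In particular, $s^*$ is so small that every $O_\epsilon(s^*)$ term below is at most $\epsilon^2$. Put

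$$\omega_l:=\frac{w_l}{\epsilon s_l},\qquad h:=s_{d+1}=s_d^2 .$$

Call $t$ *admissible* if

$$\|t\|_\infty\le9,\qquad 0<s\le s^*,\qquad |\omega_l|\le2\quad(0\le l\le d),\qquad |v_1|,|v_2|\le h.$$

The $z_\pm$ equations in (8) read $\lambda_{z_\pm}z_\pm=-\epsilon\tau_\pm h$. So admissibility also gives $|z_\pm|\le h$ and $\|u\|=O(s)$. At $t^0$, all variables except $s$ vanish and $\lambda_ss=\epsilon^2\varrho$. Hence $t^0$ is admissible for small $\varrho$.

Let $\mathcal A$ be a set of *active* controls, containing at most one control of each level. Let $\sigma=\pm1$ and $\chi\in\{0,1\}$. A *move of type $(\sigma,\chi)$* runs cyclic passes over the groups of $\xi$ and the singleton groups of

$$S:=\mathcal A\cup B_\chi\cup\{\tau_\sigma\}.$$

It makes at least one pass, and stops once the restricted gap is at most $h^4$. Here $h$ is evaluated before the move. By Lemma 2, a move takes at most $Ch^{-4}$ iterations.

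**Lemma 5** *Fix $K$, and allow $s^*$ and the constants below to depend on it. Suppose that $t$ is admissible and $|P_i(u)|\le Kh$ for $i\in\mathcal A$. The state $(t',u')$ after a move satisfies:*

- (a) *$u'=u+O_\epsilon(h)$, $\ \tau_\sigma'=\chi+O_\epsilon(s)$, and $t_i'=t_i+O_\epsilon(h)$ for $i\in\mathcal A$;*
- (b) *the pair $B_\chi$ changes by $\sigma\epsilon s_d(\tau_\sigma'-\tau_\sigma)\,(1,-\omega_d)+O_\epsilon(h)$;*
- (c) *$P_i(u')=O_\epsilon(h^2)$ for $i\in\mathcal A\cup B_\chi$;*
- (d) *$\Psi(t')\ge\Psi(t)-O_\epsilon(h^2)$.*

The proof is in the Appendix. Parts (b) and (d) say that a pair of controls can be shifted by an amount of order $s_d$, at a cost of order only $s_d^4$.

## 5 Calculus of the Worst-Case Rate

### 5.1 Construction of the Order

For a control $i$ of level $l$, Table 2 gives

$$P_i(u)=\epsilon s_l(\omega_l-\vartheta_i),\qquad \vartheta_{p_l}:=0,\quad\vartheta_{q_l}:=\omega_{l-1},\quad\vartheta_{r_l}:=1 .$$

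By (14), this control can be changed at almost no cost while $\omega_l$ is at the *target* $\vartheta_i$. The order below imitates a nested family of Carnot cycles, with $\omega_l$ in the role of temperature.

At any time, each level either has one active control or is *waiting* for one of its controls. Initially all $p_l$ are active.

**Strokes.** A stroke of type $(\sigma,\chi)$ begins with a move of that type. If $P_i(u)P_i(u')\le0$ for some awaited controls $i$, these become active, and the move is repeated with the enlarged active set. This continues until a move activates nothing.

A stroke has at most $d+2$ moves. A newly activated control satisfies $|P_i(u')|\le|P_i(u')-P_i(u)|=O_\epsilon(h)$. By Lemma 5(c), each stroke starts with $K=1$. So, as long as the states are admissible, Lemma 5 applies to every move with $K=O_\epsilon(1)$.

**Cycles.** These are defined recursively, from level $d+1$ down to level $0$. Let $\bar s$ be the value of $s$ at the start of the current cycle of level $0$, and put

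$$\ell_l:=\bar s^{\,2^l}\quad(0\le l\le d),\qquad \ell_{d+1}:=\epsilon\,\bar s^{\,2^d}.$$

A cycle of level $d+1$ with sign $\sigma$ is a stroke $(\sigma,1)$ followed by a stroke $(\sigma,0)$.

For a control $i$ of level $l\le d$ and $D\in\mathbb R$, the *leg* $(i,D)$ has two parts.

1. Deactivate the active control of level $l$ and wait for $i$. Run cycles of level $l+1$ until one of them activates $i$. All of them have the initial sign of $\vartheta_i-\omega_l$, with zero counted as positive.
2. Run $\lfloor|D|/\ell_{l+1}\rfloor$ further cycles of level $l+1$ with the sign of $D$.

For $1\le l\le d$, let $\bar\omega,\bar q,\bar r$ be the values of $\omega_{l-1},q_{l+1},r_{l+1}$ at the start of a cycle of level $l$ with sign $\sigma$. The cycle consists of the legs $(q_l,D_1)$, $(r_l,D_2)$ and $(p_l,D_3)$, where

$$D_1=\sigma,\qquad D_2=\bar r-\sigma\bar\omega,\qquad D_3=-\bar q-D_1-D_2. \tag{15}$$

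A cycle of level $0$ consists of the last two legs, with $\sigma=\bar\omega=0$.

Our order starts at $x^0=0$ and repeats cycles of level $0$ forever.

### 5.2 Analysis of the Order

**Lemma 6** *All states are admissible, and every cycle terminates. For $l\le d$, a cycle of level $l$ contains $O(1/\ell_{l+1})$ cycles of level $l+1$. During each cycle of level $0$:*

- *$s=\bar s(1+O(\epsilon))$;*
- *every group is updated;*
- *$q_1$ passes from $O(\epsilon)$ to $1+O(\epsilon)$ and back.*

*Proof* Consider the states after successive moves, up to and including the first inadmissible one, if there is one. By Lemma 5, they all satisfy $t\in\mathcal B$, $0<s\le2s^*$, $|\omega_l|\le3$ and $|v_1|,|v_2|\le h$.

Put $T_l=p_l+q_l+r_l$. Since $\lambda_a=1+O(s)$, the equations (8) for $w_l$, $s$, $v_1$ and $v_2$ give

$$\omega_l=q_{l+1}-T_l/s_l+O(\epsilon),\qquad s=\epsilon^2r_0+O(\epsilon^2s), \tag{16}$$

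$$\pi_1=-q_{d+1}+O(\epsilon),\qquad\pi_2=-r_{d+1}+O(\epsilon). \tag{17}$$

While a control $i$ of level $l$ is active, we have $P_i(u)=O_\epsilon(h)$, and hence $\omega_l=\vartheta_i+O(\epsilon)$.

*Step 1: slowly varying quantities.* By (16), $T_l=O(s_l)$. The controls of level $l$ change one at a time, each during a single period of a cycle of that level. Each therefore varies by $O(\max s_l)$ over such a cycle. Applied to $r_0$ in (16), this gives $s=\bar s(1+O(\epsilon))$.

Consequently $q_l$ and $r_l$ vary by $O(\ell_l)$ over a cycle of level $l$. For $l=d+1$, the same follows from Lemma 5(b).

We claim that $\omega_{l-1}$ varies by $O(\epsilon)$ over a cycle of level $l$, for $1\le l\le d+1$. We use induction on $l$.

- While level $l-1$ waits, $T_{l-1}$ is constant, and the claim follows from (16).
- Once level $l-1$ has an active control, $\omega_{l-1}$ stays within $O(\epsilon)$ of that control's target. The target is either constant or $\omega_{l-2}$, which by induction varies by $O(\epsilon)$ over the enclosing cycle.

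Level $l-1$ deactivates controls only between cycles of level $l$, so the claim follows.

*Step 2: the effect of a cycle.* We prove by downward induction that, for $1\le l\le d+1$, a cycle of level $l$ with sign $\sigma$ changes $(q_l,r_l)$ by

$$\ell_l\big(\sigma(1,-\omega_{l-1})+O(\epsilon)\big). \tag{18}$$

For $l=d+1$ this is Lemma 5(b). The first stroke raises $\tau_\sigma$ from $O(\epsilon)$ to $1+O(\epsilon)$. The second returns it to $O(\epsilon)$ while $B_1$ is frozen.

Now let $0\le l\le d$ and assume (18) at level $l+1$. Consider a cycle of level $l$ with $|\bar q|,|\bar r|\le1$. By Step 1, its targets are constant up to $O(\epsilon)$. Take a leg $(i,D)$ with target $\vartheta$, and let $\vartheta'$ be the preceding target.

While level $l$ waits, (16) shows that $\omega_l-q_{l+1}$ is constant up to $O(\epsilon)$. By (18), each subcycle advances $q_{l+1}$ by $\ell_{l+1}(1+O(\epsilon))$ in the chosen direction. So the wait ends after $O(1/\ell_{l+1})$ subcycles. Meanwhile $\omega_l$ stays within $O(\epsilon)$ of the interval between $\vartheta'$ and $\vartheta$. Summing (18) as a Riemann sum shows that the first part of the leg changes $(q_{l+1},r_{l+1})$ by

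$$\big(\vartheta-\vartheta',\ -\tfrac12(\vartheta^2-\vartheta'^2)\big)+O(\epsilon). \tag{19}$$

In the second part, $\omega_l=\vartheta+O(\epsilon)$. So (18) gives the further change

$$(D,\,-\vartheta D)+O(\epsilon). \tag{20}$$

By (16), the control $i$ itself changes by $\ell_l(D+O(\epsilon))$ during the leg.

The targets begin and end at $0$, so the contributions (19) cancel over the cycle. By (15) and (20), the cycle ends with

$$q_{l+1}=\bar q+D_1+D_2+D_3+O(\epsilon)=O(\epsilon),$$

$$r_{l+1}=\bar r-\bar\omega D_1-D_2+O(\epsilon)=O(\epsilon).$$

These bounds are uniform over $|\bar q|,|\bar r|\le1$, and initially $\bar q=\bar r=0$. Hence every cycle starts with $\bar q,\bar r=O(\epsilon)$, and errors do not accumulate. It follows that $(D_1,D_2)=\sigma(1,-\bar\omega)+O(\epsilon)$, which proves (18) at level $l$ when $l\ge1$.

*Step 3: admissibility.* By induction on $l$, each $\omega_l$ stays within $O(\epsilon)$ of $[0,1]$. Formulas (19) and (20), applied also to incomplete legs, give

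$$|q_{l+1}|\le2+O(\epsilon),\qquad |r_{l+1}|\le\tfrac32+O(\epsilon).$$

By (16) and (17), all $p_l$ and both $\pi_1,\pi_2$ are at most $4$ in absolute value, and $r_0=O_\epsilon(s)$. Also $|\tau_\pm|\le2$. Thus admissibility can fail only through $s>s^*$.

For small $\varrho$, Step 1 excludes this during the first cycle of level $0$. A complete cycle of level $0$ activates every control of every level. It uses both $\tau_+$ and $\tau_-$, since $\omega_d$ travels from near $0$ to near $1$ and back. So it updates every group.

After a move, $\xi$ and each bracket in (13) involved in that move contribute at most $h^4$ to $F-F^*-\Psi$. By (11), the first cycle therefore ends with $F-F^*=O(\varrho^2)$. As $F$ never increases, (11) gives $s^2\le4(F-F^*)=O(\varrho^2)$ from then on. For small $\varrho$, all states are admissible.

The assertion about $q_1$ is (19) at level $0$. □

We can now state the main result.

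**Theorem 2** (Slow convergence for the group LASSO) *For every $d\ge0$ there is a problem (2) with $N=10d+30$ groups that has the following property. Whatever rule selects the constants $c^k\in[L_{i_k},\bar c]$, there are an order and a division into rounds such that Algorithm 1, started at $x^0=0$, satisfies:*

- (i) *$\Delta_j\ge c\,j^{-2^{1-d}}$ and $\|Ax^{k_j}-A\bar x\|\ge c\,j^{-2^{-d}}$ for all $j\ge1$ and $\bar x\in\mathcal X$;*
- (ii) *$m_j\le Cj^{11}$ for all $j\ge1$;*
- (iii) *the sequence $\{x^k\}$ does not converge.*

*Proof* Take problem (13) and the order of Section 5.1, and let the rounds be the cycles of level $0$. By Lemma 6, the number of moves in a round is

$$O\Big(\prod_{l=1}^{d+1}\ell_l^{-1}\Big)=O_\epsilon\big(\bar s^{\,2-3\cdot2^d}\big).$$

By Lemma 5(d), each move lowers $\Psi$ by at most $O_\epsilon(\bar s^{\,4\cdot2^d})$. A round therefore lowers it by at most $O_\epsilon(\bar s^{\,2+2^d})$.

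Let $\Psi_j$ and $\bar s_j$ be the values at the start of round $j$, and put $a=2^{d-1}$. By (11), $\Psi_j$ is comparable to $\bar s_j^2$, so

$$\Psi_{j+1}\ge\Psi_j(1-C\Psi_j^a).$$

Since $s^*$ is small, $C\Psi_j^a\le\frac12$. Hence $\Psi_{j+1}^{-a}\le\Psi_j^{-a}+C'$, and

$$\Delta_j\ge\Psi_j\ge c\,j^{-2^{1-d}},\qquad \bar s_j\ge c\,j^{-2^{-d}}.$$

After a move, the residual in $\Phi$ is within $\sqrt2\,h^2$ of $\zeta(u)$. The $s$-component of $\zeta(u)$ is at least $s/2$, whereas the corresponding component of the residual vanishes at a solution. This completes (i).

Each move takes at most $Ch^{-4}\le C\bar s_j^{-8\cdot2^d}$ iterations. Thus $m_j\le C\bar s_j^{-11\cdot2^d}\le Cj^{11}$, which is (ii).

Finally, $q_1$ is an affine function of $x$, and by Lemma 6 it oscillates between values near $0$ and $1$ in every round. This proves (iii). □

**Corollary 1** *Let $\gamma_N$ be the supremum of all $\gamma$ such that $\Delta_j=O(j^{-\gamma})$ for every problem (2) with $N$ groups, every run of Algorithm 1 and every division of it into rounds. The implied constant may depend on all of these. For $N\ge30$,*

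$$\frac1{2^{N-1}-1}\ \le\ \gamma_N\ \le\ 2^{\,4-\lfloor N/10\rfloor}.$$

*Proof* The lower bound follows from Proposition 1 and Theorem 1. For the upper bound, use Theorem 2 with $d=\lfloor N/10\rfloor-3$. Add at most nine independent scalar blocks with objective $\frac12x_i^2+|x_i|$, and update them once per round. They remain at zero. □

**Remark 2** Exact block minimization also satisfies (4) and (5) on (13), so Theorem 2 holds for it. With $x^0=0$, the residuals $b-Ax^k$ are then Dykstra's iterates for projecting $b$ onto $\bigcap_i\{\zeta\mid\|A_i^T\zeta\|\le1\}$; see [13]. The convergence theorem in [5] therefore admits no polynomial rate with an exponent independent of the number of sets. This is so even for slabs and ellipsoidal cylinders with a common interior point.

## 6 Conclusion

Bounded metric subregularity gives linear convergence for PALM and the R-BCPGM. In an arbitrary order it guarantees only a polynomial rate per round.

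- For the group LASSO, the worst-case exponent is $2^{-\Theta(N)}$. By Remark 1, this is the same form as for convex problems with no error bound at all.
- By Theorem 1(ii), the loss requires a nonunique solution, which is the situation that error bounds are designed to handle.

We have not determined the constant in the exponent $\Theta(N)$. Nor have we found the largest $p$ for which $m_j=O(j^p)$ forces the group LASSO iterates to converge. For $N\ge30$, our results place this threshold between $1/(1-2^{1-N})$ and $11$.

## Appendix

*Proof of Lemma 5* Write $\tau=\tau_\sigma$, $z=z_\sigma$ and $S_0=\mathcal A\cup B_\chi$. Let $E(u,t)=0$ denote system (8) with $y=y(t)$.

*The exact partial minimizer.* Keeping the controls outside $S$ fixed, consider the following system in $(\hat u,\hat t_{S_0},\hat\tau)$:

$$E(\hat u,\hat t)=0,\qquad P_i(\hat u)=0\quad(i\in S_0),\qquad\hat\tau=\chi\lambda_z(\hat u,\hat t). \tag{21}$$

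At $\hat u=0$, for any $\hat t\in\mathcal B$, its Jacobian has the form

$$\begin{pmatrix}I+O(\epsilon)&\epsilon G^T&0\\ G&0&0\\ *&0&1\end{pmatrix},$$

where $G$ has rows $\nabla P_i(0)$, $i\in S_0$. These rows are distinct coordinate vectors, except that the row of $r_0$ has an extra entry $-\epsilon$ in position $s$. Thus $G$ has full row rank. The Jacobian therefore has an inverse of norm $O_\epsilon(1)$ whenever $\|\hat u\|=O(s^*)$.

We construct an approximate solution $(u,\tilde t)$. Mark current values by $\circ$, and put $D=\chi\lambda_z(u,t)-\tau=O(1)$. Obtain $\tilde t$ from $t$ by adding $D$ to $\tau$, and $\sigma D(\epsilon s_d^\circ,-w_d^\circ)$ to $B_\chi$. By (12),

$$\phi:=\sum_i(\tilde t_i-t_i)P_i=D\Big[\sigma(w_d-w_d^\circ)R_2-\sigma\epsilon(s_d-s_d^\circ)R_1+s_{d+1}(v_2+z)\Big].$$

Admissibility gives $R_1,R_2,v_2,z=O(h)$ at $u$. Hence $\phi(u)=O(h^2)$ and $\nabla\phi(u)=O(h)$.

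The factors $\lambda_a$ depend on $t$ only through $\sum_it_iP_i(u)$. So $(u,\tilde t)$ satisfies (21) with residual $O_\epsilon(h)$. The second derivatives of the system are bounded, and the quantitative inverse function theorem gives a solution

$$(\hat u,\hat t)=(u,\tilde t)+O_\epsilon(h). \tag{22}$$

By the uniqueness in Lemma 4, $\hat u=u(y(\hat t))$.

The $z$-equation gives $\hat z=-\epsilon\chi\hat s_{d+1}=-\hat v_2$. Identity (12) then shows that $P_\tau(\hat u)=0$ as well. By (14) and convexity, $\hat t$ minimizes $\Psi$ over the controls in $S$.

Moreover, $P_i(u)=O_\epsilon(h)$ for all $i\in S$. So convexity and (22) yield

$$\Psi(t)-\Psi(\hat t)\le2\epsilon\zeta_0(u)\Big[\phi(u)+\sum_{i\in S}P_i(u)(\hat t_i-\tilde t_i)\Big]=O_\epsilon(h^2).$$

Since $\Psi(t')\ge\Psi(\hat t)$, this proves (d).

*The effect of inexact minimization.* We have $\Psi(t')\le\Psi(\hat t)+h^4$, and $t'$ agrees with $\hat t$ outside $S$. Suppose first that $t'\in\mathcal B$. Then (10) gives $\|u'-\hat u\|\le2h^2$, which proves (c).

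It also gives $E(\hat u,t')=O(h^2)$. Because $P_i(\hat u)=0$ for $i\in S$, the factors $\lambda_a(\hat u,\cdot)$ take the same values at $t'$ and $\hat t$. Subtracting $E(\hat u,\hat t)=0$, we find

$$\epsilon\sum_{i\in S}(t_i'-\hat t_i)\nabla P_i(\hat u)=O(h^2).$$

The $z$-component reads $\epsilon(\tau'-\hat\tau)\hat s_{d+1}=O(h^2)$, so $\tau'-\hat\tau=O_\epsilon(h)$. The remaining gradients are uniformly linearly independent, so $t'-\hat t=O_\epsilon(h)$.

If $t'$ were outside $\mathcal B$, the segment from $\hat t$ to $t'$ would meet the boundary of $\mathcal B$. By convexity, that boundary point would also be $h^4$-optimal, and hence within $O_\epsilon(h)$ of $\hat t$. This is impossible, since $\|\hat t\|_\infty\le9+O_\epsilon(s)$.

Parts (a) and (b) now follow from (22) and $\lambda_z=1+O(s)$. □

## References

1. Amemiya, I., Andô, T.: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) **26**, 239–244 (1965)
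2. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
3. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459–494 (2014)
4. Güntürk, C.S., Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516 (2019)
5. Hundal, H., Deutsch, F.: Two generalizations of Dykstra's cyclic projections algorithm. Math. Program. **77**, 335–355 (1997)
6. Kiwiel, K.C.: Free-steering relaxation methods for problems with strictly convex costs and linear constraints. Math. Oper. Res. **22**, 326–349 (1997)
7. Kopecká, E., Müller, V.: A product of three projections. Studia Math. **223**, 175–186 (2014)
8. Necoara, I., Fercoq, O.: Linear convergence of dual coordinate descent on non-polyhedral convex problems. arXiv:1911.06014 (2019)
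9. Paszkiewicz, A.: The Amemiya–Ando conjecture falls. arXiv:1203.3354 (2012)
10. Práger, M.: On a principle of convergence in a Hilbert space (in Russian). Czechoslovak Math. J. **10**, 271–282 (1960)
11. Salzo, S., Villa, S.: Parallel random block-coordinate forward–backward algorithm: a unified convergence analysis. Math. Program. **193**, 225–269 (2022)
12. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
13. Tibshirani, R.J.: Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions. Adv. Neural Inf. Process. Syst. **30** (2017)
14. Tseng, P.: Approximation accuracy, gradient methods, and error bound for structured convex optimization. Math. Program. **125**, 263–295 (2010)
15. Tseng, P., Bertsekas, D.P.: Relaxation methods for problems with strictly convex separable costs and linear constraints. Math. Program. **38**, 303–321 (1987)
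16. Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Math. Program. **117**, 387–423 (2009)
17. Yang, Z., Jiang, L., Liu, T., Yue, M.-C.: An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438 (2026)
18. Ye, J.J., Yuan, X., Zeng, S., Zhang, J.: Variational analysis perspective on linear convergence of some first order methods for nonsmooth convex optimization problems. Set-Valued Var. Anal. (2021). https://doi.org/10.1007/s11228-021-00591-3
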